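# The Gap between the Stability and Divergence Thresholds of Networked Control under Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant with $n$ states and $m<n$ inputs under a static feedback gain. A packet exchange is attempted at every step, and the input is zero when it fails. The open-loop poles lie outside the unit circle, and the closed-loop poles are nonzero and lie inside it. Loss ratios below a threshold $\rho^*$ then guarantee stability, and ratios above a threshold $\sigma^*$ guarantee divergence from every nonzero state. For scalar plants the two thresholds coincide. We prove that for $m<n$ they never do, and we separate them by an explicit inequality that depends only on $m$ and $n$. For second-order loops whose open- and closed-loop determinants have the same sign, we obtain the sharp inequality $\pi(\sigma^*-\rho^*)\ge\sin\pi\rho^*+\sin\pi\sigma^*$. Together, these results show that a single-input loop of order at least two whose gain mirrors the poles in the unit circle has $\rho^*\le0.26474\ldots$, against $1/2$ in the scalar case. The proofs use the Brunn–Minkowski and Blaschke–Santaló inequalities.

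## I. Introduction

The operator of a networked control system can rarely predict when packets will be lost, particularly if some losses are caused by an attacker. It is often possible, however, to bound their long-run ratio. Stability conditions in terms of such ratios have been obtained for unreliable networks [3], [4] and for denial-of-service attacks [5].

Cetinkaya, Ishii, and Hayakawa [1] describe random and malicious losses together in this way. They give one quadratic Lyapunov condition under which a small loss ratio implies stability, and another under which a large ratio implies divergence. They observe that the two conditions meet for scalar plants but may fail to meet in higher dimensions [1, Example 4.3]. Their later work [2] reduces the conservatism of the stability condition by examining several steps at once.

In this paper, we ask how much of this gap would survive an exact analysis. We show that part of it always survives when there are fewer inputs than states. A successful packet then acts in only some directions, so its value depends on when it arrives. If the open- and closed-loop matrices are nonsingular and share no nontrivial invariant subspace, a periodic attack on a fraction $\rho$ of the packets can cancel essentially a fraction $g(\rho)>\rho$ of the average damping supplied by the controller. The function $g$ is explicit. We obtain the best possible $g$ for second-order loops with determinants of the same sign. In higher dimensions, we show that our bound is tight up to absolute constants for single-input loops of even order and for loops with $n=2m$.

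The closest earlier results concern the joint spectral radius. Protasov and Voynov [6] characterize irreducible semigroups of nonsingular matrices with constant spectral radius. Chitour, Mazanti, and Sigalotti [7] determine when worst-case and Markovian growth rates agree. These rigidity theorems do not give a uniform estimate of the difference between two rates. Determinants are used in [8] to bound the stabilizability radius, for which the switching is cooperative. To our knowledge, the only previous bound on the worst-case growth at a given loss ratio in terms of determinants and dimensions alone is the elementary one, $g(\rho)=\rho$.

Several ingredients of our proofs are borrowed. The passage from norms to periodic products follows [9], [10], and the comparison with a cone in the Appendix is Grünbaum's [11]. The constant $1/\pi$ has a commutative precedent in the inequality for subsums of complex numbers [13].

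Section II defines the thresholds. We bound the gap in Section III and examine tightness in Section IV. Section V gives a numerical example, and Section VI concludes. Two geometric lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathrm{sr}(\cdot)$ for the spectral radius, and $a_+\triangleq\max\{a,0\}$. A *body* is a compact convex set $C=-C$ with nonempty interior. Its polar is $C^\circ\triangleq\{\xi:\xi^{\mathrm T}x\le1\text{ for all }x\in C\}$.

## II. Networked Control Problem and Critical Loss Ratios

### A. Networked Control System

As in [1, Section IV], packet exchanges are attempted at all times, so that

$$x(t+1)=A_{l(t)}x(t),\qquad A_0\triangleq A+BK,\quad A_1\triangleq A. \tag{1}$$

Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $1\le m<n$, and $l(t)=1$ indicates a loss. We use this structure only through $\operatorname{rank}(A_0-A_1)\le m$. Let $\mu\triangleq m/n$ and $L(k)\triangleq\sum_{t<k}l(t)$.

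For a word $w\in\{0,1\}^k$, we write $|w|\triangleq k$, $L(w)\triangleq\sum_jw_j$, and $A_w\triangleq A_{w_{k-1}}\cdots A_{w_0}$. The loop is *irreducible* if $A_0$ and $A_1$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. When both matrices are nonsingular, we set

$$\lambda_i\triangleq\tfrac1n\ln|\det A_i|,\qquad \Delta\triangleq\lambda_1-\lambda_0 .$$

Thus $\Delta$ is the average damping per pole supplied by the controller.

### B. Critical Loss Ratios

Let $\rho^*$ be the supremum of the $\rho\in[0,1]$ for which every loss process with $\limsup L(k)/k\le\rho$ almost surely makes (1) asymptotically stable almost surely. Let $\sigma^*$ be the infimum of the $\sigma\in[0,1]$ for which every loss process with $\liminf L(k)/k\ge\sigma$ almost surely gives $\|x(t)\|\to\infty$ almost surely, for every $x(0)\ne0$.

**Assumption 2.1.** The matrix $A_0$ is nonsingular, $\mathrm{sr}(A_0)<1$, and all eigenvalues of $A_1$ have modulus greater than $1$.

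This assumption is necessary for both defining sets to be nonempty, as the sequences $000\cdots$, $111\cdots$, and $011\cdots$ show. Under it, volume is preserved at the *neutral ratio*

$$r\triangleq-\lambda_0/\Delta\in(0,1).$$

For a scalar plant, $\rho^*=\sigma^*=r$.

Theorem 3.5 of [1] certifies stability at the ratio $\rho$ if, for some $P>0$ and $0<\beta<1\le\varphi$,

$$A_0^{\mathrm T}PA_0\le\beta P,\quad A_1^{\mathrm T}PA_1\le\varphi P,\quad(1-\rho)\ln\beta+\rho\ln\varphi<0. \tag{2}$$

Theorem 4.2 of [1] certifies divergence at the ratio $\sigma$ if the three reversed inequalities hold with $\sigma$ in place of $\rho$, for a possibly different choice of $P,\beta,\varphi$. Lyapunov matrices for $A_0$ and $A_1^{-1}$ show that Assumption 2.1 implies $\rho^*>0$ and $\sigma^*<1$.

We will use the *reversed loop* $(\tilde A_0,\tilde A_1)\triangleq(A_1^{-1},A_0^{-1})$. It inherits Assumption 2.1, the rank bound, and the invariant subspaces. Its neutral ratio is $1-r$.

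**Proposition 2.2.** *Under Assumption 2.1, ratios $\rho$ and $\sigma$ certified by these two conditions satisfy $\sigma-\rho>1-m/n$.*

*Proof.* The matrices $A_0$ and $A_1$ agree on a subspace of dimension $n-m$. In the inner product given by $P$, at least $n-m$ singular values of $A_1$ are therefore at most $\sqrt\beta$. Hence $2\lambda_1\le\mu\ln\varphi+(1-\mu)\ln\beta$, and also $2\lambda_0\le\ln\beta$. Since $(1-r)\lambda_0+r\lambda_1=0$, we get

$$0\le(1-\mu r)\ln\beta+\mu r\ln\varphi .$$

By (2), $\rho<\mu r$. The same argument for the reversed loop gives $1-\sigma<\mu(1-r)$. ∎

Proposition 2.2 limits one method of analysis. We next turn to the system itself.

## III. Worst-Case Timing of Packet Losses

### A. Growth of Matrix Products

We treat two cases in parallel. Each comes with a random variable $Y\in[0,1]$ of mean $\mu$.

- **General case.** The variable $Y$ has the $\mathrm{Beta}(m,n-m)$ distribution.
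- **Planar case.** Here $n=2$, $m=1$, and $\det A_0\det A_1>0$. We take $Y=\cos^2\phi$ with $\phi$ uniform on $[0,2\pi]$.

Let $h(y)\triangleq\mathbb E(Y-y)_+$. For $\rho\in[0,1]$, choose $y_\rho\in[0,1]$ with $\mathbb P[Y>y_\rho]=\rho$, and define

$$g(\rho)\triangleq\frac1\mu\min_{y\ge0}\{\rho y+h(y)\}=\frac1\mu\,\mathbb E\big[Y\,\mathbb 1_{\{Y>y_\rho\}}\big]. \tag{3}$$

This function is a concave increasing bijection of $[0,1]$, and $g(\rho)>\rho$ on $(0,1)$. In the two cases, integration gives

$$g_{m,n}(\rho)=\rho+\binom{n-1}{m}y_\rho^m(1-y_\rho)^{n-m},\qquad g_\circ(\rho)=\rho+\frac{\sin\pi\rho}{\pi}. \tag{4}$$

In particular, $g_{1,n}(\rho)=\rho+(n-1)\rho(1-\rho^{1/(n-1)})$, which increases to $\rho+\rho\ln(1/\rho)$ as $n\to\infty$. We put

$$\Gamma(\rho)\triangleq\lambda_0+g(\rho)\Delta .$$

In the next lemma, $\omega$ marks the packets that are lost in any case, $w\ge\omega$ is meant entrywise, and $s$ is a price per attack.

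**Lemma 3.1.** *Let $A_0,A_1$ be nonsingular with $\Delta>0$. In either case, for all $\omega\in\{0,1\}^k$, $s\ge0$, and $\rho\in[0,1]$,*

$$\max_{w\ge\omega}\big\{\ln\|A_w\|-s(L(w)-L(\omega))\big\}\ge L(\omega)\lambda_1+(k-L(\omega))(\Gamma(\rho)-s\rho). \tag{5}$$

*Proof.* For a body $C$, define

$$\Psi(C)\triangleq-\frac1n\ln\operatorname{vol}C\quad\text{(general case)},\qquad\Psi(C)\triangleq\frac14\ln\frac{\operatorname{vol}C^\circ}{\operatorname{vol}C}\quad\text{(planar case)}.$$

Both functionals decrease as $C$ grows, and both satisfy $\Psi(M^{-1}C)=\Psi(C)+\frac1n\ln|\det M|$.

Set $T\triangleq A_0A_1^{-1}$, $\tau\triangleq\Delta/\mu$, and $y\triangleq s/\tau$. Then $\operatorname{rank}(T-I)\le m$ and $|\det T|=e^{-m\tau}$. We have

$$\Psi(C\cap e^sTC)\ge\Psi(C)+\tau h(y).$$

For $0<y<1$, this is Lemma A.1 or Lemma A.2. For $y=0$ and $y\ge1$, it follows from monotonicity of $\Psi$. By (3), $\tau h(y)\ge g(\rho)\Delta-s\rho$, so

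$$\Psi(A_0^{-1}C\cap e^sA_1^{-1}C)\ge\Psi(C)+\Gamma(\rho)-s\rho. \tag{6}$$

Let $C_k$ be the unit ball. For $j=k-1,\ldots,0$, put

$$C_j\triangleq\begin{cases}A_1^{-1}C_{j+1},&\omega_j=1,\\ A_0^{-1}C_{j+1}\cap e^sA_1^{-1}C_{j+1},&\omega_j=0.\end{cases}$$

By (6), $\Psi(C_0)-\Psi(C_k)$ is at least the right-hand side of (5). On the other hand, $C_0$ consists of the $x$ with $\|A_wx\|\le e^{s(L(w)-L(\omega))}$ for all $w\ge\omega$. If $J$ denotes the left-hand side of (5), then $C_0\supseteq e^{-J}C_k$. Hence $\Psi(C_0)-\Psi(C_k)\le J$. ∎

### B. Periodic Attacks

**Theorem 3.2.** *Let the loop be irreducible, with $A_0,A_1$ nonsingular and $\Delta>0$. In either case, for every $\rho\in(0,1)$ and $\gamma<\Gamma(\rho)$, there is a nonempty word $w$ with*

$$L(w)\le\rho|w|,\qquad\mathrm{sr}(A_w)\ge e^{\gamma|w|}.$$

*Proof.* We first show that words can be joined at a bounded cost. Let $\mathcal A$ be the algebra generated by $I,A_0,A_1$, and choose $d$ so that the products $A_u$ with $|u|\le d$ span it. Irreducibility gives $\mathcal Av=\mathbb R^n$ for every $v\ne0$. Thus $X\mathcal AX'\ne\{0\}$ whenever $X,X'\neq0$.

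Moreover, let $X\in\mathcal A$ satisfy $\operatorname{tr}(MX)=0$ for all $M\in\mathcal A$. Then all powers of $MX$ have zero trace, so $MX$ is nilpotent. If $Xv\ne0$, some $M\in\mathcal A$ would satisfy $MXv=v$, which is impossible. Hence $X=0$. By compactness, there is $c>0$ such that, for all $X,X'\in\mathcal A$,

$$\max_{|u|\le d}\|XA_uX'\|\ge c\|X\|\|X'\|,\qquad\max_{|u|\le d}|\operatorname{tr}(A_uX)|\ge c\|X\|. \tag{7}$$

Next, choose $\rho'\in(0,\rho)$ with $\Gamma(\rho')>\gamma$. Consider the linear program of maximizing $\mathbb E\ln\|A_w\|$ over distributions on $\{0,1\}^k$ with $\mathbb EL(w)\le\rho'k$. It is feasible, and by duality its value is

$$\min_{s\ge0}\Big\{s\rho'k+\max_w\big[\ln\|A_w\|-sL(w)\big]\Big\}.$$

By (5) with $\omega=0$, this is at least $k\Gamma(\rho')$.

Draw $w^1,\ldots,w^N$ independently from an optimal distribution. Join them using the first inequality in (7), and append a last word using the second. The resulting word $w$ satisfies $Nk\le|w|\le N(k+d)$ and

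$$L(w)\le Nd+\sum_iL(w^i),\qquad\mathrm{sr}(A_w)\ge\frac{c^N}{n}\prod_i\|A_{w^i}\|.$$

Fix $k$ with $k\rho'+d<k\rho$ and $k\Gamma(\rho')+\ln c>k\gamma+d|\gamma|$. By the law of large numbers, $w$ has the required properties with probability tending to one as $N\to\infty$. ∎

Repeating $w$ gives $L(k)\le|w|+\rho k$. This attack is admissible in the model of [1] and needs no information about the state.

### C. The Gap between the Thresholds

The following theorem is our main result.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds and $m<n$.*

1. *We have $g_{m,n}(\rho^*)+g_{m,n}(1-\sigma^*)\le1$. In particular, $\rho^*<\sigma^*$.*
2. *If the loop is irreducible, which is automatic for $m=1$, then in either case*
$$g(\rho^*)\le r,\qquad g(1-\sigma^*)\le1-r. \tag{8}$$
3. *If $n=2$ and $\det A\,\det(A+BK)>0$, then*
$$\sigma^*-\rho^*\ge\frac{\sin\pi\rho^*+\sin\pi\sigma^*}{\pi}. \tag{9}$$

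*Proof.* We begin with 2). If $\rho\in(0,1)$ and $g(\rho)>r$, then $\Gamma(\rho)>0$. Theorem 3.2 gives a destabilizing periodic sequence of ratio at most $\rho$, so $\rho^*\le\rho$. This proves the first inequality.

If $g(\rho)>1-r$, the same theorem for the reversed loop gives $w$ with $L(w)\le\rho|w|$ and $\mathrm{sr}(\tilde A_w)>1$. Now $\tilde A_w^{-1}=A_{w'}$, where $w'$ is obtained by reversing $w$ and exchanging zeros and ones. The word $w'$ has loss ratio at least $1-\rho$, and $A_{w'}$ has an eigenvalue inside the unit circle. Repeating $w'$ therefore drives some nonzero real state to zero, so $\sigma^*\ge1-\rho$. This proves the second inequality.

For $m=1$, suppose that there is a nontrivial common invariant subspace. The rank-one matrix $A_0-A_1$ vanishes on it or on the quotient, so $A_0$ and $A_1$ share an eigenvalue (cf. [14]). This contradicts Assumption 2.1. Statement 3) now follows by adding the inequalities (8) with $g=g_\circ$.

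For 1), put $A_0,A_1$ in a common block triangular form with irreducible diagonal blocks. Let the $i$th block have size $n_i$, and let the corresponding block of $A_0-A_1$ have rank $m_i$. Then $m_i\ge1$ by Assumption 2.1, and $\sum_im_i\le m$. Hence some block has $m_i\le m$ and $m_i/n_i\le m/n$. Eigenvalues of products of this block are eigenvalues of the full products. The argument for 2) thus gives

$$g_{m_i,n_i}(\rho^*)+g_{m_i,n_i}(1-\sigma^*)\le1 .$$

It remains to show that $g_{m,n}\le g_{m_i,n_i}$. Let $Z_{a,b}$ be a $\mathrm{Beta}(a,b-a)$ variable divided by its mean, and put $\nu\triangleq m_in/m\le n_i$. By (3), it suffices to prove, for convex $f$, that

$$\mathbb Ef(Z_{m,n})\le\mathbb Ef(Z_{m_i,\nu})\le\mathbb Ef(Z_{m_i,n_i}).$$

The first two variables have the same range and mean, and the ratio of the first density to the second is log-concave. Unless they coincide, the first density therefore exceeds the second exactly on an interval. Subtracting from $f$ its chord over that interval proves the first inequality. For the second, let $\nu<n_i$. A $\mathrm{Beta}(m_i,n_i-m_i)$ variable is distributed as the product of independent $\mathrm{Beta}(m_i,\nu-m_i)$ and $\mathrm{Beta}(\nu,n_i-\nu)$ variables, so Jensen's inequality applies.

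Finally, $\rho^*>0$, $\sigma^*<1$, and $g_{m,n}(\rho)>\rho$ on $(0,1)$ give $\rho^*<\sigma^*$. ∎

We emphasize that $\sigma^*$ concerns divergence from *all* nonzero states, as in [1]. The convergent trajectory found in the proof starts in a particular subspace.

The next corollary covers the minimum-energy stabilizing gain, which reflects the poles in the unit circle.

**Corollary 3.4.** *Suppose that Assumption 2.1 holds, $m=1$, $n\ge2$, and $\det A\,\det(A+BK)=1$. Let $D$ be the solution of $\cos D=D$. Then*

$$\rho^*\le\frac12-\frac D\pi=0.26474\ldots,\qquad\sigma^*\ge\frac12+\frac D\pi=0.73525\ldots$$

*Proof.* Here $r=1/2$. For $n=2$, apply (8) with $g_\circ(\frac12-\frac D\pi)=\frac12$. For $n\ge3$, apply it with $g_{1,n}(\frac14)\ge g_{1,3}(\frac14)=\frac12$. ∎

### D. Combination of Random and Malicious Packet Losses

Let $l(t)=\max\{l_{\mathrm R}(t),l_{\mathrm M}(t)\}$, where $l_{\mathrm R}$ is a Bernoulli process with loss probability $p\in(0,1)$ and $l_{\mathrm M}$ marks the attacks. The dependent-loss model of [1] allows the attacker to know the random losses. With attack ratio $\rho_{\mathrm M}$, the total loss ratio is at most $p+\rho_{\mathrm M}$. A bounded preview of the random losses lets the attacker do more damage than this count suggests.

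**Proposition 3.5.** *Let $A_0,A_1$ be nonsingular with $\Delta>0$, and suppose that the products $A_u$ of some fixed length $d$ span $\mathbb R^{n\times n}$. In either case, let $0<\rho_{\mathrm M}<1-p$ and*

$$\gamma<\lambda_0+\Big[p+(1-p)\,g\Big(\frac{\rho_{\mathrm M}}{1-p}\Big)\Big]\Delta .$$

*There is a randomized attack that uses the state and a bounded preview of $l_{\mathrm R}$ such that, for every $x(0)\ne0$, almost surely,*

$$\limsup_{t\to\infty}\frac1t\sum_{i<t}l_{\mathrm M}(i)\le\rho_{\mathrm M},\qquad\liminf_{t\to\infty}\frac1t\ln\|x(t)\|\ge\gamma .$$

*Proof.* Choose $0<\rho<\rho_{\mathrm M}/(1-p)$ with $\gamma'\triangleq p\lambda_1+(1-p)\Gamma(\rho)>\gamma$. Average (5) over a Bernoulli word $\omega$ of length $k$, and apply linear programming duality as before. This gives a randomized rule $\omega\mapsto w\ge\omega$ with

$$\mathbb E[L(w)-L(\omega)]\le k(1-p)\rho,\qquad\mathbb E\ln\|A_w\|\ge k\gamma'.$$

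By the spanning assumption and compactness, there is $c>0$ with $\max_{|u|=d}\|XA_ux\|\ge c\|X\|\|x\|$ for all $X$ and $x$.

The attacker works in cycles. It examines successive groups of $d$ steps and stays idle until it reaches a group without random losses. Let $x$ be the state at the start of this group. The attacker reads the random losses $\omega$ of the $k$ steps after the group and draws $w$. On the group it imposes a word $u$ with $\|A_wA_ux\|\ge c\|A_w\|\|x\|$, and then it imposes $w$.

The triples formed by the idle time, $\omega$, and $w$ are independent and identically distributed over the cycles. The mean idle time is finite and does not depend on $k$. Every step changes $\ln\|x\|$ by a bounded amount, and the length of the $j$th cycle is $o(j)$ almost surely. By the strong law of large numbers, the attack ratio is at most $(1-p)\rho+O(1/k)$ and the growth rate is at least $\gamma'-O(1/k)$. A large $k$ completes the proof. ∎

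## IV. Operator's Perspective

We now look for loops whose gap is as narrow as possible.

**Theorem 4.1.** *Fix $r\in(0,1)$. For each choice of dimensions below, there are irreducible loops, indexed by small $\epsilon>0$, that satisfy Assumption 2.1, have positive determinants and neutral ratio $r$, and behave as follows when $\epsilon\to0$.*

1. *For $n=2$ and $m=1$, we have $g_\circ(\rho^*)\to r$ and $g_\circ(1-\sigma^*)\to1-r$.*
2. *For even $n$ and $m=1$, we have $\liminf g_{1,n}(\rho^*)\ge r/5$ and $\liminf g_{1,n}(1-\sigma^*)\ge(1-r)/5$.*
3. *For $n=2m$, we have $\limsup(\sigma^*-\rho^*)\le1/\sqrt m$.*

*Proof.* Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, and let $R_\phi x\triangleq(e^{i\phi_j}x_j)_j$. Put $R\triangleq R_\theta$, where $\theta_1,\ldots,\theta_{n/2},2\pi$ are rationally independent. For a real orthogonal projection $\Pi$ of rank $m$, set

$$A_1\triangleq e^{\epsilon(1-r)}R,\qquad A_0\triangleq A_1e^{-\epsilon\Pi/\mu}.$$

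The difference has rank $m$, so it can be written as $BK$. Also $\lambda_0=-\epsilon r$ and $\Delta=\epsilon$.

For a unit vector $x$ and independent uniform phases $\phi_j$, define $Z_x\triangleq\|\Pi R_\phi x\|^2/\mu$. Our choices of $\Pi$ will give $\mathbb EZ_x=1$ for all $x$. Put

$$H(c)\triangleq\sup_x\mathbb E(Z_x-c)_+,\qquad\bar g(\rho)\triangleq\inf_{c\ge0}\{c\rho+H(c)\}.$$

We claim that, for fixed $\rho,\sigma$ and all sufficiently small $\epsilon$,

$$\bar g(\rho)<r\ \Rightarrow\ \rho^*\ge\rho,\qquad\bar g(1-\sigma)<1-r\ \Rightarrow\ \sigma^*\le\sigma. \tag{10}$$

For fixed $N$, Taylor expansion gives, uniformly over unit $x$ and $|w|=N$,

$$\ln\|A_wx\|=\epsilon\sum_{j<N}\big[1-r-(1-w_j)z_j\big]+O(\epsilon^2),\qquad z_j\triangleq\|\Pi R^jx\|^2/\mu .$$

By Weyl's equidistribution theorem, the averages of $z_j$ and $(z_j-c)_+$ tend to $1$ and $\mathbb E(Z_x-c)_+$. The convergence is uniform in $x$ by equicontinuity. We also have $bz\le cb+(z-c)_+$ for $b\in\{0,1\}$. Given $c,c'\ge0$ and $\eta>0$, we may therefore take $N$ large and then $\epsilon$ small so that

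$$N(1-r-H(c')-\eta)-c'(N-L(w))\le\frac{\ln\|A_wx\|}{\epsilon}\le cL(w)+N(H(c)-r+\eta).$$

Sum these inequalities over consecutive blocks. If $c\rho+H(c)+\eta<r$, the transition matrix tends to zero along every sequence with $\limsup L(k)/k\le\rho$. This gives almost sure asymptotic stability. The lower bound gives divergence in the same way, which proves (10). Since $\bar g(0)=0$, the sequence $l\equiv0$ also shows that $\mathrm{sr}(A_0)<1$.

*Case 1.* Here $Z_x$ is distributed as $2\cos^2\phi$, so $\bar g=g_\circ$. The result follows from (8) and (10).

*Case 2.* Let $\Pi$ project onto the real line spanned by $(1,\ldots,1)$. Then $Z_x\le n$, and $Z_x$ is distributed as $X^2$, where $X\triangleq\sqrt2\sum_j|x_j|\cos\phi_j$. From $\mathbb Ee^{a\cos\phi}\le e^{a^2/4}$ we get $\mathbb Ee^{tX}\le e^{t^2/2}$. Averaging over a centered Gaussian $t$ of variance $1/2$ yields $\mathbb Ee^{X^2/4}\le\sqrt2$. Since $(z-c)_+\le4e^{(z-c)/4-1}$, it follows that $H(c)\le4e^{-c/4}$.

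With $\ell\triangleq\ln(1/\rho)$, the choices $c=n$ and $c=4\ell$ give $\bar g(\rho)\le\rho\min\{n,4(1+\ell)\}$. On the other hand, $1-e^{-a}\ge a/(1+a)$ gives

$$\frac{g_{1,n}(\rho)}{\rho}\ge1+\frac{(n-1)\ell}{n-1+\ell}\ge\Big(\frac1n+\frac1{1+\ell}\Big)^{-1}.$$

Thus $\bar g\le5g_{1,n}$, and (10) applies. In Cases 1 and 2, irreducibility is automatic.

*Case 3.* Let $U$ be the unitary $m\times m$ Fourier matrix, which is symmetric. The map $Jx\triangleq\overline{Ux}$ is a real-linear isometric involution that anticommutes with multiplication by $i$. Hence $\Pi\triangleq(I+J)/2$ is an orthogonal projection of rank $m$. The invariant subspaces of $R$ are sums of coordinate planes, and $U$ has no zero entry, so the loop is irreducible.

We have $Z_x=1+\operatorname{Re}W$, where $W\triangleq\sum_{j,k}U_{jk}x_jx_ke^{i(\phi_j+\phi_k)}$. Here $\mathbb EW=\mathbb EW^2=0$, and $|U_{jk}|^2=1/m$ gives $\mathbb E|W|^2\le2/m$. So $Z_x$ has variance at most $1/m$, and $H(1)\le1/(2\sqrt m)$. Therefore $\bar g(\rho)\le\rho+1/(2\sqrt m)$, and (10) completes the proof. ∎

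Statement 1) shows that (9) is sharp, as are the constants of Corollary 3.4. Statement 2) shows that the logarithmic factor in $g_{1,n}$ has the correct order.

To compare statement 3) with our lower bound, note that $g_{m,2m}(\frac12)=\frac12(1+b_m)$, where $b_m\triangleq4^{-m}\binom{2m}m\ge1/(2\sqrt m)$. By concavity and (8), every irreducible loop with $n=2m$ and $r=\frac12$ that satisfies Assumption 2.1 has

$$\sigma^*-\rho^*\ge\frac{b_m}{1+b_m}\ge\frac1{1+2\sqrt m}.$$

The narrowest true gap in this class thus has order $m^{-1/2}$. By Proposition 2.2, the quadratic conditions always leave a gap larger than $1/2$.

## V. Numerical Example

We take the plant of [1, Example 1],

$$A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix},$$

with the gain $K\approx[-0.0428,\ -0.2247]$ that mirrors its poles. Here $\det A=1.15$ and $r=1/2$. Theorem 3.2 predicts a destabilizing periodic attack within any ratio above $0.26474\ldots$

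One such attack consists of a single success followed by nine blocks of eleven successes and four losses. Its ratio is $36/136\approx0.26471$. To check it, put $V\triangleq\sqrt{1.15}\,A_0$ and $M\triangleq A_1^4V^{11}/1.15^2$. Both matrices have determinant one, and

$$\operatorname{tr}V\approx1.95826,\qquad\operatorname{tr}M\approx-2.26372,\qquad\operatorname{tr}(MV)\approx-2.20136 .$$

The Cayley–Hamilton recursion gives $\operatorname{tr}(M^9V)\approx-93.40$. The period map $M^9V/1.15^{32}$ therefore has spectral radius about $1.07$. Exchanging successes and losses gives a pattern of ratio about $0.7353$ whose period map still has an eigenvalue of modulus about $0.94$.

## VI. Conclusion

We showed that, under Assumption 2.1, the stability and divergence thresholds of (1) are always separated when there are fewer inputs than states. We found the sharp form of this separation for second-order loops with determinants of the same sign, and its order in two higher-dimensional families.

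The best function $g$ remains unknown for $n\ge3$ and for second-order loops with determinants of opposite signs. There we have only $g_{m,n}$. We also do not know whether the preview in Proposition 3.5 can be removed, and we have not treated event-triggered transmissions.

## Appendix

We use three classical facts from [12].

- By the Brunn–Minkowski inequality, the $m$th root of the volume of parallel $m$-dimensional sections of a body is concave on its support.
- By the Blaschke–Santaló inequality, every planar body satisfies $\operatorname{vol}C\,\operatorname{vol}C^\circ\le\pi^2$.
- Bodies with smooth, positively curved boundary are dense in the Hausdorff metric.

**Lemma A.1.** *Let $\operatorname{rank}(T-I)\le m<n$ and $|\det T|=e^{-m\tau}$, where $\tau>0$. Let $h$ be as in the general case. For every body $C\subset\mathbb R^n$ and $y\in(0,1)$,*

$$\operatorname{vol}(C\cap e^{\tau y}TC)\le e^{-n\tau h(y)}\operatorname{vol}C .$$

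*Proof.* We first reduce the claim to one dimension. Let $E$ be an $m$-dimensional subspace containing the range of $T-I$, and put $q\triangleq n-m$. For a unit vector $e\perp E$, let $f(u)\triangleq\operatorname{vol}_m(C\cap(ue+E))^{1/m}$, $u\ge0$. Apart from its value at one point, $f$ belongs to the class $\mathcal F$ of functions that are positive, concave, and nonincreasing on a bounded interval $[0,u_f)$ and zero afterwards.

The map $T$ preserves each coset of $E$ and multiplies $m$-dimensional volume in it by $e^{-m\tau}$. The corresponding function for $e^{\tau y}TC$ is therefore $f_\tau$, where

$$f_t(u)\triangleq e^{-t(1-y)}f(e^{-ty}u).$$

Define

$$\mathcal I(f)\triangleq\int_0^\infty f(u)^mu^{q-1}du,\qquad Q(t)\triangleq\sup_{f\in\mathcal F}\frac{\mathcal I(\min\{f,f_t\})}{\mathcal I(f)}.$$

By polar integration in $E^\perp$, it suffices to show that $Q(\tau)\le e^{-n\tau h(y)}$.

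Since $\ln f$ is concave and nonincreasing, $t\mapsto\ln f_t(u)$ is concave, with the value $-\infty$ allowed. Setting $\tilde f\triangleq\min\{f,f_t\}\in\mathcal F$, we get $\min\{f,f_{t+t'}\}\le\min\{\tilde f,\tilde f_{t'}\}$. Hence

$$Q(t+t')\le Q(t)Q(t'),\qquad t,t'\ge0. \tag{11}$$

Next, we compare $f$ with $f_*(u)\triangleq(1-u)_+$. Let $F$ and $F_*$ be the distribution functions with densities proportional to $f^mu^{q-1}$ and $f_*^mu^{q-1}$, and put $u_0\triangleq1-y$. Rescaling the argument and the values of $f$ does not change the ratio defining $Q$. We may thus assume that $F(u_0)=F_*(u_0)$ and $\mathcal I(f)=\mathcal I(f_*)$. In particular, $u_0<u_f$.

We claim that $F\le F_*$ on $[0,u_0]$. Otherwise there are $a<b<u_0$ with $f(a)>1-a$ and $f(b)<1-b$. Concavity then gives $f(u)<1-u$ on $[b,u_f)$. This implies $1-F(u_0)<1-F_*(u_0)$, a contradiction.

Bounding $\min\{f,f_t\}$ by $f_t$ below $u_0$ and by $f$ above $u_0$, we obtain

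$$Q(t)\le\bar Q(t)\triangleq e^{t(ny-m)}F_*(e^{-ty}u_0)+1-F_*(u_0).$$

Here $F_*$ is the $\mathrm{Beta}(q,m+1)$ distribution function. With $\rho\triangleq\mathbb P[Y>y]$, formulas (3) and (4) give $F_*(u_0)=g(\rho)$ and $u_0F_*'(u_0)=n(g(\rho)-\rho)$. Therefore $\bar Q(0)=1$ and

$$\bar Q'(0)=(ny-m)g(\rho)-ny(g(\rho)-\rho)=-nh(y).$$

By (11), $Q(\tau)\le\bar Q(\tau/N)^N\to e^{-n\tau h(y)}$ as $N\to\infty$. ∎

**Lemma A.2.** *Let $T\in\mathbb R^{2\times2}$ have the eigenvalues $e^{-\tau}$ and $1$, where $\tau>0$. Let $h$ and $\Psi$ be as in the planar case. For every body $C\subset\mathbb R^2$ and $y\in(0,1)$,*

$$\Psi(C\cap e^{\tau y}TC)\ge\Psi(C)+\tau h(y).$$

*Proof.* We reduce the claim to an inequality for a derivative, and then prove that inequality by integrating along the boundaries of $C$ and $C^\circ$ simultaneously.

*Step 1.* Differences of $\Psi$ are invariant under linear changes of coordinates. We may thus assume that $e^{\tau y}T=S^\tau$, where $S^t\triangleq\operatorname{diag}(e^{-t(1-y)},e^{ty})$. Put $C_t\triangleq C\cap S^tC$.

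For $0<t\le t'$, the eigenvalues of $S^{-t'}$ lie on both sides of $1$. Let $a+bz$ be the chord of $z\mapsto z^{t/t'}$ through them. Concavity and monotonicity give $a,b\ge0$ and $a+b\le1$. Since $S^{-t}=aI+bS^{-t'}$, it follows that $C_{t'}\subseteq S^tC$. Consequently,

$$C_{t+\delta}\subseteq C_t\cap S^\delta C_t,\qquad t,\delta\ge0 .$$

The function $t\mapsto\Psi(C_t)$ is continuous. It therefore suffices to show, for every body $C$, that its lower right derivative at $t=0$ is at least $h(y)$.

*Step 2.* Let $N$ be the norm with unit ball $C$. At $x=(\cos\theta,\sin\theta)$, set $Y_C\triangleq x_1\partial_1N/N$, which is defined for almost every $\theta$, and put

$$G(C)\triangleq\int_0^{2\pi}(Y_C-y)_+N^{-2}\,d\theta .$$

We have $\operatorname{vol}C=\frac12\int N^{-2}d\theta$, and the derivative of $\ln N(S^{-t}x)$ at $t=0$ is $Y_C-y$. Dominated convergence gives

$$\operatorname{vol}C_t=\operatorname{vol}C-tG(C)+o(t).$$

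In the same way, $C_t^\circ\supseteq C^\circ\cup S^{-t}C^\circ$ gives $\operatorname{vol}C_t^\circ\ge\operatorname{vol}C^\circ+tG(C^\circ)+o(t)$. It remains to prove that

$$\frac{G(C)}{\operatorname{vol}C}+\frac{G(C^\circ)}{\operatorname{vol}C^\circ}\ge4h(y). \tag{12}$$

Gradients of convergent convex functions converge almost everywhere, so the left-hand side is continuous in $C$. We may assume that $\partial C$ is smooth and positively curved.

Under the probability measure $N^{-2}d\theta/(2\operatorname{vol}C)$, the mean of $Y_C$ is $\frac12$, because $\int Y_CN^{-2}d\theta=\oint_{\partial C}x_1dx_2=\operatorname{vol}C$. The same holds for $C^\circ$. Exchanging the coordinates replaces $Y_C$ by $1-Y_C$, and $Y$ is distributed as $1-Y$. Hence (12) for $y$ is equivalent to (12) for $1-y$ and the reflected body. By continuity in $y$, we may assume that $c\triangleq2y-1\in(0,1)$.

Finally, (12) is invariant under dilations of $C$. We scale so that $\operatorname{vol}C=\operatorname{vol}C^\circ$. By the Blaschke–Santaló inequality, both areas are then at most $\pi$. It suffices to show that

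$$G(C)+G(C^\circ)\ge4\pi h(y). \tag{13}$$

*Step 3.* Let $x(\vartheta)$ traverse $\partial C$ counterclockwise. Then $\xi\triangleq\nabla N(x)$ traverses $\partial C^\circ$ counterclockwise, and $\xi^{\mathrm T}x=1$, $\xi^{\mathrm T}\dot x=x^{\mathrm T}\dot\xi=0$. Thus

$$\dot x=\alpha\,(-\xi_2,\xi_1),\qquad\dot\xi=\alpha^\circ(-x_2,x_1),$$

where $\alpha\triangleq\det[x,\dot x]>0$ and $\alpha^\circ\triangleq\det[\xi,\dot\xi]>0$. Set

$$v\triangleq x_1\xi_1-x_2\xi_2,\qquad z\triangleq x_1x_2+\xi_1\xi_2 .$$

The derivatives of $x_1x_2$ and $\xi_1\xi_2$ are $v\alpha$ and $v\alpha^\circ$. Therefore

$$\dot z=v(\alpha+\alpha^\circ),\qquad z^2\ge4x_1x_2\xi_1\xi_2=1-v^2. \tag{14}$$

At corresponding points, $Y_C=Y_{C^\circ}=x_1\xi_1=(1+v)/2$. Hence

$$G(C)+G(C^\circ)=\frac12\oint(v-c)_+(\alpha+\alpha^\circ)\,d\vartheta .$$

We have $v=1$ on the $x_1$-axis and $v=-1$ on the $x_2$-axis. Let $\mathcal J$ be the maximal arc on which $v>c$ and which meets the positive $x_1$-axis. It is disjoint from $-\mathcal J$. Along $\mathcal J$, both $z$ and $x_1x_2$ increase strictly, and $x_1x_2$ passes through zero.

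At the endpoints of $\mathcal J$ we have $v=c$. By (14), $\xi_1\xi_2$ has the same sign as $x_1x_2$ there, and $|z|\ge z_0\triangleq\sqrt{1-c^2}$. So $z$ sweeps the whole interval $(-z_0,z_0)$, on which (14) gives $v\ge\sqrt{1-z^2}$. Counting $\mathcal J$ and $-\mathcal J$, we conclude that

$$G(C)+G(C^\circ)\ge\int_{\mathcal J}\Big(1-\frac cv\Big)dz\ge\int_{-z_0}^{z_0}\Big(1-\frac{c}{\sqrt{1-z^2}}\Big)dz=2\big(z_0-c\arccos c\big).$$

Since $h(y)=\frac12\mathbb E(\cos2\phi-c)_+=(z_0-c\arccos c)/(2\pi)$, this is (13). ∎
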